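# Universal Sequences of Subsystems for Controllable Analytic Hybrid Autonomous Systems with State Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Switching-time methods for hybrid autonomous systems with state jumps take the sequence of active subsystems as given. We ask whether one sequence can serve for all initial and final states when the final time is free. For every controllable real-analytic system, we show that one infinite sequence suffices, cut off at a point that depends on the two states. If the state space is compact and connected and the jumps are local diffeomorphisms, one finite sequence suffices. The main result concerns linear subsystems with invertible linear jumps, where the subsystem that starts and ends each transfer is not similar to a scalar plus a skew-symmetric matrix. If every transfer in $\mathbb R^n\setminus\{0\}$ is possible with at most $D$ switchings, then a single sequence with at most $(6n+3)D$ switchings performs all of them. The order $nD$ is optimal in the class where some switchings may be forbidden. Without the condition on the matrix, the required length can be exponential in $D$.

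## 1 Introduction

A hybrid autonomous system with state jumps follows one of finitely many input-free differential equations at a time, and its state is reset whenever the equation changes. A controller chooses the order of the subsystems and the switching instants. The first choice is combinatorial and the second is continuous.

Xu and Antsaklis [15] treat the continuous choice. For a prespecified sequence they differentiate the cost with respect to the switching instants, and they test reachability by minimizing the distance from the final state to the target. They identify the number of possible sequences as the obstacle to the general reachability problem, and they leave the search for sequences open.

The jumps are what make this obstacle serious. Without them, a subsystem can be skipped by giving it zero duration, so a long cyclic sequence imitates all shorter sequences (see, e.g., [11]). With jumps, a subsystem of zero duration still resets the state. Different transfers may therefore seem to need different sequences.

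In this paper we show that, for controllable analytic systems, the sequence can be fixed before the two states are known. The results are as follows.

- With arbitrary analytic jumps, the prefixes of one infinite sequence perform every transfer (Theorem 3.1).
- On a compact connected state space, with jumps that are local diffeomorphisms, one finite sequence performs every transfer (Theorem 3.2).
- For linear subsystems and invertible linear jumps, suppose that every transfer between nonzero states needs at most $D$ switchings. Then one sequence with at most $(6n+3)D$ switchings replaces the exponentially many candidates (Theorem 4.1). This needs a spectral condition on one subsystem, which almost every matrix satisfies when $n\ge3$. The bound does not depend on the number of subsystems or on any condition number.

Affine jumps are covered under further hypotheses in Theorem 4.2. All the results concern the choice of the sequence. They do not exclude local minima in the subsequent search for the instants.

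The closest results known to us are for switched linear systems with continuous inputs. There, controllability can be realized along one switching sequence [12, 14], and Mason and Girard [8] give a sharp bound on its length in discrete time. Those proofs use the fact that the states reachable from the origin form a subspace, which fails when timing is the only control. Barbero Liñán et al. [2] give controllability tests for hybrid systems with jumps, with the sequence left free.

Theorem 3.2 is a continuous counterpart of the theorem of Protasov and Voynov [9] on positive products of nonnegative matrices. The general length bounds in that theory grow with the number of states [3], so they give no information here. Other borrowed ideas are credited where they are used.

Section 2 states the problem. Section 3 treats nonlinear systems and Section 4 treats linear subsystems. Section 5 draws a consequence for optimal control. Section 6 gives examples on sharpness, and Section 7 concludes.

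## 2 Problem Formulation

Let $X$ be an embedded real-analytic submanifold of a Euclidean space, of positive dimension. Typical cases are $\mathbb R^n$, $\mathbb R^n\setminus\{0\}$ and a sphere. The subsystems are

$$\dot x=f_i(x),\qquad i\in I=\{1,\dots,M\}.\tag{2.1}$$

A set $E\subset I\times I$ lists the allowed switchings; the model of [15] places no restriction on them. A switching $(i,j)\in E$ at time $t$ causes the jump

$$x(t^+)=\gamma^{i,j}\big(x(t^-)\big).\tag{2.2}$$

Except in Example 6.4, the vector fields $f_i$ and the maps $\gamma^{i,j}:X\to X$ are real-analytic. Solutions of (2.1) are assumed to exist for all positive times.

A *word* is a sequence $w=(i_0,\dots,i_K)$ with $(i_{k-1},i_k)\in E$ and $i_0=i_K=1$. Its length is $|w|=K$, the number of switchings. The concatenation $uv$ runs $u$ first and then $v$, merging the two adjacent visits to subsystem 1. Thus $|uv|=|u|+|v|$.

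Instead of the instants $t_0\le t_1\le\dots\le t_{K+1}=t_f$, we use the durations $\tau_k=t_{k+1}-t_k$. A *schedule* is a pair $(w,\tau)$ with $\tau\in[0,\infty)^{K+1}$, and $F_w(x,\tau)$ denotes the final state that it produces from $x$. Put

$$R_w=\{(x,F_w(x,\tau)):x\in X,\ \tau\ge0\}.\tag{2.3}$$

We say that $w$ *steers* $x$ to $y$ if $(x,y)\in R_w$. The word $uv$ steers $x$ to $y$ exactly when $u$ steers $x$ to some state that $v$ steers to $y$.

**Definition 2.1** *The system is* controllable *if every pair in $X\times X$ belongs to some $R_w$. It is* $D$-controllable *if words with $|w|\le D$ suffice. A word $w$ is* universal *if $R_w=X\times X$.* □

**Problem 2.1 (Universal Sequence Problem)** *Does a controllable system have a universal word? If the system is $D$-controllable, how long must such a word be?* □

Along a universal word, the reachability cost $\frac12\|x(t_f)-x_f\|^2$ of [15] has minimum zero for every initial state and every target in $X$.

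**Remark 2.1** The label 1 matters little when the flows and jumps are bijections. Suppose that subsystem $j$ occurs in a word of length $\ell$. Then $D$-controllability gives $(D+\ell)$-controllability with $j$ as the initial and final subsystem. Conversely, a universal word based at $j$ gives one based at 1 with $\ell$ more switchings. If all switchings are allowed, we may take $\ell\le2$. □

## 3 Universal Sequences for Nonlinear Systems

### 3.1 Regular Schedules

Call $(w,\tau)$ *regular at $x$* if the vectors $\partial F_w(x,\tau)/\partial\tau_k$ with $\tau_k>0$ span the tangent space of $X$ at the final state. Let $R_w^\circ\subset R_w$ be the set of pairs joined by regular schedules.

**Lemma 3.1**

*(a) The set $R_w^\circ$ is open in $X\times X$.*

*(b) Suppose that the jumps are local diffeomorphisms. A concatenation of schedules is regular if one of its factors is regular at the state where it is applied.*

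*(c) If the system is controllable, every state has a regular schedule. If, in addition, the jumps are local diffeomorphisms, every pair lies in some $R_w^\circ$. Under $D$-controllability these words can be chosen of length at most $D$ and $2D$, respectively.*

**Proof:** See Appendix A. □

The next lemma uses analyticity in the same spirit as the universal input theorems of Sussmann [13] and Sontag [10].

**Lemma 3.2** *Suppose that every state has a regular schedule, and let $C\subset X$ be compact. There are finitely many schedules with the following property. When they are applied in succession from any $x\in C$, at least one is regular at the state where it is applied.*

**Proof:** See Appendix A. □

### 3.2 One Infinite Sequence

A regular schedule reaches an open set, so it can be adjusted to end in a prescribed countable dense set. This leaves only countably many transfers to arrange.

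**Theorem 3.1** *If the system is controllable, there are words $w_1,w_2,\dots$ such that every pair $(x,y)\in X\times X$ belongs to $R_{w_1\cdots w_k}$ for some $k$.*

**Proof:** Fix $b\in X$, a countable dense set $\Omega\subset X$, and compact sets $C_1,C_2,\dots$ that cover $X$. List all triples $(p,q,v)$, where $p,v$ are words and $q\in\Omega$, so that each triple occurs infinitely often. At stage $j$ we extend the current word $u=w_1\cdots w_{j-1}$ in two steps.

First, append the words given by Lemma 3.2 for the compact set $F_u(C_j,0)$. For each $x\in C_j$, some prefix of the result steers $x$ to every point of a nonempty open set, and hence to a point of $\Omega$.

Second, take the $j$-th triple $(p,q,v)$. If the current word has the form $pr$, choose a word $r'$ that steers $F_r(q,0)$ to $b$, and append $r'v$. Let $w_j$ be everything appended at this stage.

Now let $x,y$ be given. Some prefix $p$ steers $x$ to some $q\in\Omega$, and some word $v$ steers $b$ to $y$. The triple $(p,q,v)$ occurs at a later stage $k$. Then $w_1\cdots w_k=prr'v$ steers $x$ through $q$ and $b$ to $y$. □

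### 3.3 One Finite Sequence

To make all transfers end after the same number of switchings, we must bring different states together. The following argument is modelled on minimal-rank arguments for synchronizing automata. Connectedness supplies the step that lowers the rank.

**Lemma 3.3** *Let $X$ be compact and connected. Let $\mathcal R$ be a family of open subsets of $X\times X$ such that*

*(i) every point has an $R$-successor, for each $R\in\mathcal R$;*

*(ii) the composition of two members is contained in a member;*

*(iii) the members cover $X\times X$.*

*Then some member contains $X\times\{b\}$ for some $b\in X$.*

**Proof:** Call a finite set $B\subset X$ a *funnel* if there is $R\in\mathcal R$ for which every point has an $R$-successor in $B$. Funnels exist by (i), openness and compactness. Take a funnel $B$ of least size, with its relation $R$, and suppose that $|B|\ge2$.

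The open sets $\{x:(x,b)\in R\}$, $b\in B$, cover $X$. They are nonempty by minimality. Since $X$ is connected, two of them meet. Thus some point $z$ has two distinct $R$-successors $b_1,b_2\in B$.

Choose $R'\in\mathcal R$ containing $(b_1,z)$. For each $b\in B\setminus\{b_1\}$, choose a point $\pi(b)\in B$ reached from $b$ by $R'$ followed by $R$. Let $B'$ be the image of $\pi$, so that $|B'|<|B|$. The same two steps take $b_1$ to either $b_1$ or $b_2$, as we choose.

Now apply $R$, $R'$, $R$ in succession and use (ii). If $B'$ contains $b_1$ or $b_2$, then $B'$ is a funnel. Otherwise $B'\cup\{b_1\}$ is a funnel contained in $B\setminus\{b_2\}$. Both cases contradict minimality. □

**Theorem 3.2** *Let $X$ be compact and connected, and let the jumps be local diffeomorphisms. The following are equivalent.*

*(a) The reachable set of every state is dense, and some schedule is regular at some state.*

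*(b) The system is controllable.*

*(c) There is a word $w$ with $R_w^\circ=X\times X$.*

*In (c), all transfers can be made with durations from one bounded set.*

**Proof:** Clearly (c) implies (b), and (b) implies (a) by Lemma 3.1.

Assume (a). The given schedule is regular on a nonempty open set, which every state can reach. So every state has a regular schedule. Lemmas 3.2 and 3.1(b) then give one schedule $(u,\tau)$ that is regular at every state.

Every map $F_w(\cdot,\tau')$ is a local diffeomorphism of a compact connected manifold, and is therefore onto. Consequently, if $w$ ends with $u$, every state has both a successor and a predecessor under $R_w^\circ$. Let $\mathcal R$ be the family of these relations. It satisfies (ii) by Lemma 3.1(b). It satisfies (iii) because the $R_u^\circ$-predecessors of any $y$ form a nonempty open set, which any $x$ can reach.

Apply Lemma 3.3 to $\mathcal R$ and to the transposed family. We obtain

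$$X\times\{b\}\subset R^\circ_{w_1},\qquad \{b'\}\times X\subset R^\circ_{w_3}.$$

If $w_2$ steers $b$ to $b'$, then $w=w_1w_2w_3$ satisfies (c).

Finally, the pairs joined regularly along $w$ in total time less than $T$ form an open set. These sets increase with $T$ and cover the compact space $X\times X$, so one of them is the whole space. □

**Remark 3.1** Since the maps $F_v(\cdot,\tau)$ are onto, every word that contains $w$ as a block is also universal. Hence the concatenation of all words, in any order, has a universal prefix. This infinite sequence depends only on $E$. □

## 4 Hybrid Autonomous Systems with Linear Subsystems

The preceding proofs give no bound on the length. We now obtain one. Let $n\ge2$ and

$$f_i(x)=A_ix,\qquad \gamma^{i,j}(x)=\Theta_{ij}x,\qquad \det\Theta_{ij}\ne0.\tag{4.1}$$

This system acts on $\mathbb R^n\setminus\{0\}$. It also acts on the sphere $\Sigma$ of directions $[x]=x/\|x\|$. Write $F_w(x,\tau)=g_w(\tau)x$ and set

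$$S_w=\{g_w(\tau):\tau\ge0\},\qquad \bar S_w=\operatorname{cl}\{\lambda g:\lambda>0,\ g\in S_w\}.\tag{4.2}$$

Then $S_{uv}=S_vS_u$ and $\bar S_v\bar S_u\subset\bar S_{uv}$. If $Q\in\bar S_w$ and $Qx\ne0$, then $w$ steers $[x]$ arbitrarily close to $[Qx]$.

We also use the *reversed system*, which has matrices $-A_i$, reversed edges and inverse jumps. Reading a word backward replaces $S_w$ by $S_w^{-1}$, so the reversed system inherits $D$-controllability. Differentiating $g_w(\tau)g_w(\tau)^{-1}y=y$ shows that reversal preserves regularity. Under $D$-controllability, Lemma 3.1(c) therefore gives:

$$\text{every state is the endpoint of a regular transfer with }|w|\le D.\tag{4.3}$$

### 4.1 Singular Limits of the Flows

Call a matrix *conformal* if it is similar to $\alpha I+B$ with $\alpha$ real and $B$ skew-symmetric. Equivalently, it is diagonalizable over $\mathbb C$ and all its eigenvalues have the same real part. In this subsection we assume that $A_1$ is not conformal and that the system is $D$-controllable on $\Sigma$.

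Write $A_1=A_s+N$ for the decomposition into commuting semisimple and nilpotent parts. Let $\alpha$ be the largest real part of an eigenvalue, and let $\Pi$ be the spectral projector for the eigenvalues with that real part. Let $m\ge0$ be maximal with $N^m\Pi\ne0$. Define

$$P=\frac{N^m\Pi}{m!},\qquad Y=\operatorname{im}P,\qquad \rho(t)=t^me^{\alpha t},\qquad U(t)=e^{t(A_s-\alpha I)}\big|_Y .$$

Then $U(t)$, $t\in\mathbb R$, is a bounded group on $Y$, and

$$\frac{e^{tA_1}}{\rho(t)}=U(t)P+o(1)\qquad(t\to\infty).\tag{4.4}$$

The matrix $P$ is nonzero. It is singular because $A_1$ is not conformal.

A bounded one-parameter group returns arbitrarily close to the identity at arbitrarily large times. So $P$ is a limit of positive multiples of $e^{tA_1}$. Every word ends in subsystem 1, and therefore

$$P\bar S_w\subset\bar S_w.\tag{4.5}$$

Singular limits of matrix semigroups are a standard tool [1], and lowering the rank by sending an image vector into a kernel is familiar from proofs of Burnside's theorem [7]. The difficulty here is that the resulting product may vanish. In that case we differentiate it with respect to the durations.

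**Lemma 4.1** *There are a word $u$ with $|u|\le2(n-1)D$ and a proper subspace $W\subset\mathbb R^n$ such that $Y\subset\bar S_ux$ for every $x\notin W$.*

**Proof:** We maintain a word $u$ and a nonzero matrix $Q\in\bar S_u$. Initially $u=(1)$, which has length zero, and $Q=P$.

Put $V=\operatorname{im}Q$ and choose $0\ne\xi\in V$. By Lemma 3.1(c), some schedule $(v,\tau)$ with $|v|\le2D$ steers $[\xi]$ regularly to a direction in $\ker P$. Let $g=g_v(\tau)$, and let $\mathcal T$ be the span of the matrices $\partial g_v(\tau)/\partial\tau_k$ with $\tau_k>0$. Regularity on $\Sigma$ means that $\mathcal T\xi+\mathbb Rg\xi=\mathbb R^n$. Since $Pg\xi=0$,

$$P\mathcal T\xi=Y.\tag{4.6}$$

*Case 1: $PgQ\ne0$.* This matrix belongs to $\bar S_{uv}$ by (4.5). Its rank is smaller than that of $Q$, because $Pg$ annihilates $\xi$. Replace $(u,Q)$ by $(uv,PgQ)$ and repeat.

*Case 2: $PgQ=0$.* Every $B\in\mathcal T$ is the derivative of $g_v$ at $\tau$ in some direction $s$ supported on the positive durations. Hence

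$$PBQ=\lim_{\epsilon\downarrow0}\epsilon^{-1}Pg_v(\tau+\epsilon s)Q\in\bar S_{uv}.\tag{4.7}$$

Consider the linear space $\mathcal B=\{PB|_V:B\in\mathcal T\}$ of maps from $V$ to $Y$. If some nonzero member is not injective, (4.7) gives a nonzero matrix in $\bar S_{uv}$ of rank smaller than that of $Q$. We repeat with this matrix and the word $uv$.

Otherwise, evaluation at each nonzero $\xi'\in V$ is an injective linear map $\mathcal B\to Y$. Evaluation at $\xi$ is onto by (4.6), so $\dim\mathcal B=\dim Y$. It follows that evaluation at every nonzero $\xi'\in V$ is onto. Taking $\xi'=Qx$ and using (4.7), we get $Y\subset\bar S_{uv}x$ for all $x\notin\ker Q$. We stop with the word $uv$ and $W=\ker Q$.

The rank starts at $n-1$ or less, stays positive, and falls in every round except the last. So there are at most $n-1$ rounds. □

It remains to move states out of the exceptional subspace.

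**Lemma 4.2** *For every proper subspace $W$ there is a word $p$ with $|p|\le(n-1)D$ such that $S_px\not\subset W$ for all $x\ne0$.*

**Proof:** For any word $p$, the set $W_p=\{x:S_px\subset W\}$ is a subspace of dimension at most $n-1$. Also

$$W_{vp}=\{x:S_vx\subset W_p\}.$$

Start with $p=(1)$. If $0\ne y\in W_p$, use (4.3) to choose a regular transfer $(v,\tau)$ on $\Sigma$ that ends at $[y]$, with $|v|\le D$. Put $g=g_v(\tau)$ and $x=g^{-1}y$.

We have $W_{vp}\subset g^{-1}W_p$ and $x\in g^{-1}W_p$. By regularity, the directions of the vectors in $S_vx$ fill a nonempty open set, so $x\notin W_{vp}$. Thus $\dim W_{vp}<\dim W_p$. After at most $n-1$ such steps the subspace is zero. □

### 4.2 The Length of a Universal Word

**Theorem 4.1** *Consider the system (4.1), and suppose that $A_1$ is not conformal.*

*(a) If it is $D$-controllable on $\Sigma$, there is a word $w$ with $R_w^\circ=\Sigma\times\Sigma$ and $|w|\le(6n-4)D$.*

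*(b) If it is $D$-controllable on $\mathbb R^n\setminus\{0\}$, it has a universal word on $\mathbb R^n\setminus\{0\}$ with $|w|\le(6n+3)D$.*

**Proof:** (a) Fix $0\ne b\in Y$. Let $u_+=pu$, with $u$ and $p$ from Lemmas 4.1 and 4.2. Then $|u_+|\le3(n-1)D$, and $u_+$ steers every direction arbitrarily close to $[b]$.

The reversed system satisfies the same hypotheses. It yields a vector $b'\ne0$ and a word $u_-$ of the original system, with $|u_-|\le3(n-1)D$, such that every direction is reached along $u_-$ from directions arbitrarily close to $[b']$.

Choose $v$ with $|v|\le2D$ and $([b],[b'])\in R_v^\circ$. The open set $R_v^\circ$ contains a product of neighborhoods of these two directions. Hence $w=u_+vu_-$ joins every pair of directions, and it does so regularly by Lemma 3.1(b).

(b) The system is also $D$-controllable on $\Sigma$, so we keep $b,u_+,v,u_-$ from (a). We must control the norm as well. Call $\lambda>0$ a *gain* of a word if that word steers $b$ to $\lambda b$. We construct a word that has every gain.

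Apply Lemma 3.1 on $\mathbb R^n\setminus\{0\}$. It gives words $v_1,v_2$, each of length at most $2D$, with the following properties:

- $v_1$ steers $b$ to every point of a bounded neighborhood $O$ of a nonzero vector in $\ker P$;
- $v_2$ steers every point of a neighborhood of $b$ to $b$.

The set $PO$ is a neighborhood of zero in $Y$, and the group $U$ is bounded. So there is $\mu_0>0$ such that, for all $0<\mu<\mu_0$ and all $t$, some $z_t\in O$ satisfies $Pz_t=\mu U(-t)b$. For fixed $\mu$, (4.4) gives

$$\frac{e^{tA_1}z_t}{\mu\rho(t)}\longrightarrow b\qquad(t\to\infty).$$

Spend the extra time $t$ in subsystem 1 between $v_1$ and $v_2$. By linearity, $\mu\rho(t)$ is a gain of $v_1v_2$ for every $\mu\in(0,\mu_0)$ and all $t\ge t(\mu)$. If $\rho(t)$ tends to $0$ or $\infty$, fix $\mu$ and vary $t$. If $\rho\equiv1$, vary $\mu$. In each case the gains of $v_1v_2$ contain an interval $(0,\lambda_0)$ or $(\lambda_0,\infty)$.

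There are finitely many words of length at most $D$, and together they have every gain. So one of them has arbitrarily large gains and one has arbitrarily small gains. Let $v_3$ be the former if the interval is $(0,\lambda_0)$, and the latter otherwise. Then $v_1v_2v_3$ has every gain.

Now put

$$w=(u_+v_2)(v_1v_2v_3)(vu_-).$$

Let $x,y\ne0$. The first factor steers $x$ to a positive multiple of $b$. The last factor steers some positive multiple of $b$ to $y$. The middle factor joins these two multiples. The total length is at most $6(n-1)D+9D=(6n+3)D$. □

**Remark 4.1 (Size of the Search)** The word in (b) is a concatenation of at most $6n+3$ words of length at most $D$. They are chosen once, independently of the initial state and the target. By Remark 2.1, when all switchings are allowed it is enough that any one subsystem be nonconformal, and the bound becomes $(6n+3)(D+2)+2$. The theorem bounds the number of switchings, but not the transfer time. □

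Without the spectral condition, and without a uniform $D$, a periodic sequence still suffices.

**Corollary 4.1** *If the system (4.1) is controllable on $\mathbb R^n\setminus\{0\}$, there is a word $w$ such that, for every $k\ge1$, the word $w^k$ steers $x$ to $y$ whenever $\big|\log(\|y\|/\|x\|)\big|\le k$.*

**Proof:** Theorem 3.2 gives a word $u$ that joins all directions with bounded durations. These transfers change $\log\|x\|$ by at most some constant $c$. Fix a unit vector $b$. By Lemma 3.1, there are a word $v$ and $\epsilon>0$ such that $v$ steers $b$ to $e^sb$ for all $|s|\le\epsilon$. If $r\epsilon\ge2c+1$, then $w=uv^ru$ has the property for $k=1$. The general case follows by inserting intermediate states. □

### 4.3 Affine State Jumps

The quadratic problems of [15] allow jumps $x\mapsto\Theta_{ij}x+\Gamma_{ij}$. The *linear part* of such a system is obtained by deleting the vectors $\Gamma_{ij}$. As in Jurdjevic and Sallet [6], we use the fact that the linear part dominates far from the origin.

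**Theorem 4.2** *Let the subsystems be linear and the jumps invertible and affine. Suppose that $A_1$ has eigenvalues in both open half-planes, that the system is $D$-controllable on $\mathbb R^n$, and that its linear part is $D$-controllable on $\Sigma$. Then there is a universal word on $\mathbb R^n$ of length at most $(14n-6)D$.*

**Proof:** Repeat the proof of Lemma 4.2 on $\mathbb R^n$ with $W=\ker P$. The sets $W_p$ are now affine subspaces or empty, and after at most $n$ steps we reach the empty set. Thus a word $p$ with $|p|\le nD$ steers every state to a state outside $\ker P$. Since $\alpha>0$, (4.4) shows that $p$ steers every state to states of arbitrarily large norm.

Let $u$ be given by Theorem 4.1(a) for the linear part, and fix a unit vector $e$ in the stable subspace of $A_1$. For the affine system write $F_u(x,\tau)=g_u(\tau)x+c_u(\tau)$. If $x=\xi/\delta$ with $\xi\in\Sigma$ and $\delta>0$, the final direction is

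$$[\,g_u(\tau)\xi+\delta c_u(\tau)\,].$$

For $\delta=0$ and every $\xi$, this expression equals $e$ at some regular $\tau$. By the implicit function theorem and compactness of $\Sigma$, a solution $\tau$ exists for all $\xi$ and all sufficiently small $\delta$.

So $u$ steers every state of large norm into the stable subspace. Waiting in subsystem 1 then brings it arbitrarily close to zero. Hence $pu$, of length at most $(7n-4)D$, steers every state arbitrarily close to zero.

The reversed system satisfies the same hypotheses. It gives a word of length at most $(7n-4)D$ along which every state is reached from states arbitrarily close to zero. Insert between the two words a word $v$ with $(0,0)\in R_v^\circ$ and $|v|\le2D$. Since $R_v^\circ$ is open, the result is universal. □

## 5 Optimal Control Problems

Consider the cost of [15] on a fixed horizon $T$:

$$J=\psi\big(x(T)\big)+\int_0^TL(x)\,dt+\sum_{k=1}^K\psi^{i_{k-1},i_k}\big(x(t_k^-)\big).\tag{5.1}$$

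Assume that all the cost functions are continuous and that the jump costs $\psi^{i,j}$ are nonnegative. Sequences start in subsystem 1 and may now end in any subsystem. Let $V(x,T)$ be the infimum of (5.1) over sequences and instants. Let $V_\sigma(x,T)$ be the infimum over the instants alone, for a given sequence $\sigma$.

**Corollary 5.1** *Let the system be controllable on a compact connected $X$, with jumps that are local diffeomorphisms. There is a constant $C$ such that, for every $T>0$, some sequence $\sigma$ satisfies*

$$V_\sigma(x,T)\le V(x,T)+C\qquad\text{for all }x\in X.$$

**Proof:** By Theorem 3.2, some word $w$ performs every transfer within a time $T_0$. If $T\le T_0$, use no switching.

Otherwise, take a trajectory whose cost is within 1 of $\inf_xV(x,T)$, and let $x^*$ be its initial state. Let $\sigma$ be $w$ followed by the sequence of this trajectory up to time $T-T_0$. From any $x$, steer to $x^*$ along $w$, copy that part of the trajectory, and remain in the last subsystem until time $T$. In both cases the bound holds with

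$$C=1+2T_0\|L\|_\infty+2\|\psi\|_\infty+|w|\max_{i,j}\|\psi^{i,j}\|_\infty .\qquad\square$$

Thus adapting the sequence to the initial state saves at most a constant, however long the horizon is.

## 6 Examples

A *letter* is a word $(1,j,1)$ whose first jump is the identity. We specify it by the flow of subsystem $j$ and by the second jump. In each example only the switchings described are allowed, and $f_1=0$ unless stated otherwise.

**Example 6.1 (The Order $nD$ Is Optimal)** Let $A_1=e_1e_1^T$, which is not conformal. Take letters with matrices $\pm e_ie_1^T$, $1\le i\le n$, and identity jumps.

Let $T_i$ exchange coordinates 1 and $i$, and fix $\ell\ge n$. For each matrix $\pm T_i$, add a loop of length $\ell$ through new subsystems with zero dynamics. Its last jump is that matrix, and its other jumps are identities.

One long loop takes any given nonzero state into the half-space $x_1>0$. Any two points of this half-space are joined by $n$ letters. Any nonzero target is reached from it by one more long loop. So the system is $D$-controllable with $D=2\ell+2n\le4\ell$.

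Consider a word with at most $n-2$ long loops. Some nonzero initial state has first coordinate zero both initially and after each long loop, since these are at most $n-1$ linear conditions. All vector fields vanish along its trajectory, so its final state does not depend on the durations. Hence every universal word has length at least

$$(n-1)\ell\ge(n-1)D/4.\qquad\square$$

**Example 6.2 (Conformal Subsystems)** Identify $\mathbb R^4$ with the quaternions. Let $\mathbf u$ be an imaginary unit at a small angle $\epsilon$ from $\mathbf i$. Take four letters with identity jumps and flows

$$\dot x=x,\qquad \dot x=-x,\qquad \dot x=x\mathbf i,\qquad \dot x=x\mathbf u .$$

By [5], there is a fixed finite set of unit quaternions whose products of length $O(\log(1/\delta))$ are $\delta$-dense in the unit sphere, for all small $\delta$. For each member $\theta$, add a letter with zero flow and jump $x\mapsto\theta x$. All subsystems are conformal, and their number does not depend on $\epsilon$.

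Put $h(x)=x\mathbf ix^{-1}\in S^2$. The products $e^{t_1\mathbf i}e^{t_2\mathbf u}e^{t_3\mathbf i}$ are exactly the unit quaternions $q$ for which $h(q)$ is within angle $2\epsilon$ of $\mathbf i$.

Given $x,y\ne0$, use $O(\log(1/\epsilon))$ jumps to bring $h(x)$ within angle $2\epsilon$ of $h(y)$. Three rotations and one radial flow then complete the transfer. Thus the system is $D$-controllable with $D=O(\log(1/\epsilon))$.

On the other hand, the jumps act on $h$ by rotations, and each flow moves $h$ through an angle of at most $2\epsilon$. Along a word with $k$ letters, the final value of $h$ is therefore within $2\epsilon k$ of its value for zero durations. A universal word needs $k\ge\pi/(2\epsilon)$, which is exponential in $D$. □

**Example 6.3 (Affine Jumps with No Universal Word)** Let $(z,s)\in\mathbb C\times\mathbb R$, and take the following letters.

| Letter | Flow | Jump |
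|---|---|---|
| $a$ | $\dot z=iz,\ \dot s=0$ | $(z+1,\ 2s)$ |
| $b$ | $\dot z=iz,\ \dot s=\operatorname{Re}z$ | $(z,\ 2s)$ |
| $c$ | zero | $(z,\ s+1)$ |
| $d$ | zero | $(z,\ s-\sqrt2)$ |

The letter $a$ takes modulus $r$ to any modulus in $[\,|r-1|,r+1]$. Repeating it, we can take any $z$ to modulus 1, then to modulus $|z_f-1|$, and then to any given $z_f$.

At the stage where $|z|=1$, insert $b$ with duration $t$, and reduce the next rotation by $t$ modulo $2\pi$. The final $z$ is unchanged, while the final $s$ sweeps an interval. The letters $c,d$ generate a dense set of translations of $s$. So the system is controllable on $\mathbb R^3$.

Now run one word from $(0,0)$ and from $(0,9)$, with unrelated durations. After $k$ letters of type $a$ or $b$, both trajectories have $|z|\le k$. The next flow changes each $s$ by at most $2k$. The difference $\Delta_k$ of the $s$-coordinates therefore satisfies $\Delta_{k+1}\ge2(\Delta_k-4k)$, and

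$$2^{-k}\Delta_k\ge9-4\sum_{j\ge0}j2^{-j}=1.$$

No word steers these two states to a common target. Thus the infinite sequence in Theorem 3.1 cannot be replaced by a finite one, even for bounded sets of states. □

**Example 6.4 (Smooth Subsystems)** Let $X=\mathbb R/\mathbb Z$. Take two letters whose $C^\infty$ vector fields vanish exactly on $[0,1/5]$ and on $[2/5,3/5]$, respectively. Both have the jump $x\mapsto5x$.

From any state, one of the two flows reaches an interval, and repeated jumps expand it onto the circle. So the system is controllable.

However, the jump maps each of the two arcs onto the whole circle. By compactness, every infinite sequence of letters has an initial state whose successive images lie in the corresponding arcs. The durations have no effect on this state, and it reaches only countably many points along that sequence. Hence Theorems 3.1 and 3.2 both fail for $C^\infty$ systems. □

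## 7 Conclusion

For controllable analytic hybrid autonomous systems with state jumps, the sequence of subsystems can be fixed in advance. In general it must be infinite, with a stopping point that depends on the transfer. It can be taken finite on compact connected state spaces when the jumps are local diffeomorphisms. For $D$-controllable linear systems with invertible linear jumps and a nonconformal first subsystem, the worst-case length is of order $nD$.

The lower bound in Example 6.1 uses forbidden switchings, and we do not know whether the factor $n$ is needed when all switchings are allowed. Upper bounds on the length for conformal subsystems also remain open.

## Appendix A: Some Proofs for Section 3.1

PROOF OF LEMMA 3.1: The orthant of durations is a finite union of relatively open faces, one for each set of positive durations. On each face, $F_w$ is analytic in $(x,\tau)$.

(a) Let $(w,\tau)$ be regular at $x$, and let $\tau'$ range over the face that contains $\tau$. The map $(x',\tau')\mapsto(x',F_w(x',\tau'))$ is a submersion on a neighborhood of $(x,\tau)$. The image of that neighborhood is open and lies in $R_w^\circ$.

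(b) A positive duration of a factor remains positive in the concatenation. The corresponding derivatives of the final state are obtained by applying the differential of the subsequent flows and jumps. That differential is invertible, so the derivatives still span.

(c) Fix $x$. By controllability, $X$ is the union of the countably many sets $F_w(x,\Phi)$, where $w$ is a word and $\Phi$ is a face. If no schedule were regular at $x$, Sard's theorem would make all these sets null, which is impossible. Under $D$-controllability, the same argument applies to the words of length at most $D$.

To join $x$ regularly to $y$, follow a regular schedule by any transfer to $y$ and use (b). □

PROOF OF LEMMA 3.2: We choose the schedules inductively. Let $\phi_j:X\to X$ be the analytic map obtained by applying the first $j$ of them, with $\phi_0$ the identity.

Form the matrix of derivatives of the $j$-th schedule with respect to its positive durations, evaluated at the initial state $\phi_{j-1}(x)$. Let $\delta_j(x)$ be the sum of the squares of its minors of order $\dim X$. This function is analytic on $X$, and it vanishes exactly when that schedule is not regular at $\phi_{j-1}(x)$. Put

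$$Z_0=C,\qquad Z_j=\{x\in C:\delta_1(x)=\dots=\delta_j(x)=0\}.$$

If $Z_j$ contains a point $x$, choose the next schedule to be regular at $\phi_j(x)$. Then $Z_{j+1}\subsetneq Z_j$.

Cover $C$ by finitely many closed coordinate cubes. By Frisch's theorem [4], the ring of germs of real-analytic functions along a closed cube is Noetherian. If the construction never stopped, the ideals $(\delta_1,\dots,\delta_j)$ would stabilize on each cube. The sets $Z_j$ would then stabilize too, a contradiction. Hence some $Z_j$ is empty. □

## References

[1] H. Abels, G.A. Margulis, and G.A. Soifer. Semigroups containing proximal linear maps. *Israel Journal of Mathematics*, 91:1–30, 1995.

[2] M. Barbero Liñán, J. Cortés, D. Martín de Diego, S. Martínez, and M.C. Muñoz Lecanda. Global controllability tests for geometric hybrid control systems. arXiv:1905.02490, 2019.

[3] V.D. Blondel, R.M. Jungers, and A. Olshevsky. On primitivity of sets of matrices. *Automatica*, 61:80–88, 2015.

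[4] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae*, 4:118–138, 1967.

[5] A.W. Harrow, B. Recht, and I.L. Chuang. Efficient discrete approximations of quantum gates. *Journal of Mathematical Physics*, 43:4445–4451, 2002.

[6] V. Jurdjevic and G. Sallet. Controllability properties of affine systems. *SIAM Journal on Control and Optimization*, 22:501–508, 1984.

[7] V. Lomonosov and P. Rosenthal. The simplest proof of Burnside's theorem on matrix algebras. *Linear Algebra and its Applications*, 383:45–47, 2004.

[8] P. Mason and A. Girard. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

[9] V.Yu. Protasov and A.S. Voynov. Sets of nonnegative matrices without positive products. *Linear Algebra and its Applications*, 437:749–765, 2012.

[10] E.D. Sontag. Universal nonsingular controls. *Systems & Control Letters*, 19:221–224, 1992.

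[11] B. Stellato, S. Ober-Blöbaum, and P.J. Goulart. Second-order switching time optimization for switched dynamical systems. arXiv:1608.08597, 2016.

[12] Z. Sun, S.S. Ge, and T.H. Lee. Controllability and reachability criteria for switched linear systems. *Automatica*, 38:775–786, 2002.

[13] H.J. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393, 1979.

[14] G. Xie and L. Wang. Controllability and stabilizability of switched linear-systems. *Systems & Control Letters*, 48:135–155, 2003.

[15] X. Xu and P.J. Antsaklis. Optimal control of hybrid autonomous systems with state jumps. In *Proceedings of the 2003 American Control Conference*, 2003.
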